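# Which attitudes do mutual bearings determine? Generic orientation localizability on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents in three-dimensional space with fixed positions and time-varying attitudes. Neighbors measure each other's bearings, without noise, in their own frames. For every undirected sensing graph, every set of leaders and every pair of agents, we decide whether the relative attitude of the pair is determined at almost every placement. The test is combinatorial and runs in polynomial time. Two merging rules give the answer when only the reciprocity of the bearings is used, as in stand-alone attitude observers. Two more give the answer when all the geometric constraints are used. For a pair that the rules do not merge, an edge count separates two cases. Either the relative attitude has finitely many possible values at almost every placement, and more than one on an open set, or it has a continuum of values at almost every placement. As consequences, one leader generically determines all attitudes on any 3-edge-connected graph, and we identify the followers whose full poses are generically determined by two or more leaders.

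## I. INTRODUCTION

Bearing-based localization recovers the poses of a group of agents from the directions in which they see one another. When the attitudes are known, the problem is linear and well understood [6], [9]. Onboard sensors, however, report bearings in body frames, so the attitudes must be recovered too.

Tran, Anderson and Ahn [2], and Boughellaba and Tayebi [1], do this with an attitude observer that needs no position estimate. It uses the fact that the two bearings measured along a link are opposite in the inertial frame. The almost global stability result of [1] requires two leaders and an acyclic graph in which every follower has at least two earlier neighbors. Related designs rely on leader-follower structures [3] or on triangles [5]. For general graphs, the criteria in [7], [8] are infinitesimal, and they certify local uniqueness of the whole network. The underlying global question was posed by Piovan et al. [4] under the name *orientation localizability*. They answered it in the plane and obtained partial conditions in space. To our knowledge, no characterization in space has been published.

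In this paper, we give such a characterization for generic positions, and we give it pair by pair. The graph may have cycles, need not be bearing rigid, and may contain any number of leaders. We treat both the information used by a stand-alone attitude observer and the full information in the measurements. This shows exactly when positions help to determine attitudes. An analogous pairwise problem, for distances in the plane, was recently solved by Jordán and Tanigawa [13].

The reciprocity equations describe a spherical linkage whose hinge axes are the bearings. The theory of body-hinge frameworks [10], [11] assumes generic hinges. It does not apply here, because bearings that come from positions are algebraically dependent, and the true solution is often singular. Our main step shows that every solution becomes nonsingular once agents with the same attitude error are grouped together. Its proof removes a vertex of low degree, a device familiar from global rigidity [12]. We also use the fact that the attitude Jacobian and the position equations have the same matrix, an instance of the classical transference principle of kinematics.

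Section II collects the tools, and Section III states the problem. Section IV proves the characterization, which is Theorem 1. Sections V and VI contain examples and conclusions.

## II. PRELIMINARIES

### A. Notations

We write $[x]^\times y=x\times y$ and $P_x=I_3-xx^T/\|x\|^2$. The notation $x\parallel y$ means $x\times y=0$. "Almost every" (a.e.) refers to Lebesgue measure. We repeatedly use that a polynomial matrix attains its maximal rank on an open set of full measure.

### B. Graph Theory

Let $S$ be a nonempty vertex set of a loopless multigraph, spanning $e(S)$ edges. Its *excess* is
$$\chi(S):=2e(S)-3(|S|-1).$$
Split $S$ into groups $S_1,\dots,S_k$, and let $\bar S$ be the multigraph obtained by contracting each group. Then
$$\chi(S)=\chi(\bar S)+\sum_l\chi(S_l).\tag{1}$$

A *core* is an inclusion-minimal set with $|S|\ge2$ and $\chi(S)\ge0$. The triangle and $K_{2,3}$ are examples. A multigraph is *sparse* if $\chi(S)\le0$ for all $S$. In a sparse multigraph, a set of zero excess is *tight*, and a minimal tight set with at least two vertices is a *block*. Sparse multigraphs have the following properties.

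- **(G1)** There are no parallel edges. Since $e$ is supermodular, two intersecting tight sets have tight union and intersection. Hence the maximal tight sets partition the vertices, and two blocks share at most one vertex.
- **(G2)** By (1), contracting a tight set preserves sparsity.
- **(G3)** Every vertex of a block has degree at least two in it, since otherwise its removal would leave positive excess. As $\sum(3-\deg)=3$, at least three vertices have degree two.

For a partition $\mathcal P$ of the vertices of a graph $\mathcal G$, the quotient $\mathcal G/\mathcal P$ has the classes as vertices and the *crossing edges*, those between different classes, as edges.

- **(G4)** Let $\mathcal G/\mathcal P$ be sparse, and let $K$ be a core of a graph $F$ made of crossing edges. Then the vertices of $K$ lie in different classes, these classes form a tight set $S$, and every edge of $S$ is an edge of $F$ within $K$. Indeed, $3(|K|-1)\le2e_F(K)\le2e(S)\le3(|S|-1)$ and $|S|\le|K|$.

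### C. Bearing Rigidity

Given a multigraph $H$ and a nonzero vector $\beta_e$ for each edge, define
$$\mathcal B(H,\beta):\ (w_X)_X\mapsto\big(P_{\beta_e}(w_Y-w_X)\big)_{e=XY}\in\bigoplus_e\beta_e^\perp .$$
We call $(H,\beta)$ *regular* if this map is onto. Regularity passes to subgraphs. Since constant vectors lie in the kernel, it implies sparsity. If $H$ has zero total excess, regularity means that the kernel contains only constants.

For a graph placed at $p$, take $\beta_{ij}=p_j-p_i$. The elements of the kernel are the *redrawings*. The graph is *bearing rigid* if, for a.e. $p$, they are all of the form $\lambda p+c$.

Whiteley's theorem [9, Sec. 8] gives the rank for a.e. $p$. After every edge is doubled, the rank is the largest size of an edge set in which any $k\ge2$ vertices span at most $3k-4$ edges. Applying it before and after adding an edge $ij$ gives:

- **(W)** For a.e. $p$, all redrawings $\xi$ satisfy $\xi_j-\xi_i\parallel p_j-p_i$ if and only if $i$ and $j$ lie in a common bearing rigid subgraph.

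The next lemma adapts arguments of Whiteley [9], [10].

**Lemma 1.**

1. If $H$ is sparse, then $(H,\beta)$ is regular for a.e. $\beta$.
2. Let a graph $F$ have no core. Let $W$ be a possibly empty vertex set that spans no edge and whose contraction leaves $F$ sparse. Prescribe distinct positions on $W$. For a.e. $\beta$, they extend to a placement with $0\ne p_j-p_i\parallel\beta_{ij}$ on every edge.
3. If $\mathcal G/\mathcal P$ is sparse and its crossing edges form a graph with no core, then $\mathcal G/\mathcal P$ is regular with $\beta_{ij}=p_j-p_i$ for a.e. $p$.

*Proof.* 1) By the Nash-Williams theorem [14], the doubled multigraph splits into three forests, because any $k$ of its vertices span at most $3(k-1)$ edges. The two copies of an edge $e$ lie in different forests. Let $\beta_e$ be the coordinate vector indexed by the remaining forest. Then $\mathcal B$ splits into three forest incidence maps, each of which is onto.

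2) Let $r$ be the number of vertices outside $W$, and let $|F|$ count edges. By part 1, for a.e. $\beta$ the equations $p_j-p_i\parallel\beta_{ij}$ define an affine space of dimension $3r-2|F|$. Let $Z$ be the set of edges that have zero length throughout this space. The other edges have nonzero length on a dense open subset of it, so it suffices to exclude each fixed $Z\neq\varnothing$ for a.e. $\beta$.

Each component $K$ of $Z$ contains at most one vertex of $W$. The extensions that are constant on every component therefore form a space of dimension
$$3r-3\sum_K(|K|-1)<3r-2|Z|,$$
where the inequality holds because $F$ has no core. Map such an extension to the lines spanned by the other edges, wherever these have nonzero length. By Sard's theorem, a.e. fiber is empty or has dimension less than $3r-2|F|$. This is a contradiction.

3) Parts 1 and 2, with $W=\varnothing$, give one placement of full rank. ∎

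## III. PROBLEM STATEMENT

Agent $i\in\mathcal V$ has a fixed position $p_i\in\mathbb R^3$ and an attitude $R_i\in SO(3)$ with $\dot R_i=R_i[\omega_i]^\times$. Let $b_{ij}=(p_j-p_i)/\|p_j-p_i\|$.

**Assumption 1.** The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected. Agent $i$ measures $\omega_i$, and $b^i_{ij}=R_i^Tb_{ij}$ for each neighbor $j$, without error.

**Assumption 2.** The agents of a possibly empty set $\mathcal L$, the leaders, know their poses. Since their mutual bearings follow from these poses, we take them to be pairwise adjacent.

Any attitudes with the same angular velocities have the form $R_i'=Q_iR_i$, with $Q_i$ constant in time. They satisfy the reciprocity relations $R_i'b^i_{ij}=-R_j'b^j_{ji}$ exactly when
$$Q_ib_{ij}=Q_jb_{ij}=:b'_{ij},\qquad ij\in\mathcal E.\tag{2}$$

A *solution* is a family $Q\in SO(3)^{\mathcal V}$ that satisfies (2) and has a common value on $\mathcal L$. The innovation of the attitude observer in [1] vanishes at every solution. A solution is *realizable* if some placement $p'$ has the bearings $b'_{ij}$. The network $(R',p')$ then produces exactly the same measurements as $(R,p)$. For a.e. $p$, a similarity restores the leaders' poses.

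Let $\mathcal A^s_{ij}(p)$ be the set of values of $Q_i^TQ_j$ over all solutions (the *stand-alone model*). Let $\mathcal A^f_{ij}(p)$ be the set of values over realizable solutions (the *full model*). In either model, $R_i^TR_j$ is determined exactly when the set is $\{I_3\}$. If $j$ is a leader, this means that $R_i$ is determined.

**Problem 1.** Under Assumptions 1 and 2, and in each model, decide from $(\mathcal G,\mathcal L)$ which pairs satisfy $\mathcal A_{ij}(p)=\{I_3\}$ for a.e. $p$.

## IV. MAIN RESULTS

### A. Regularity of the Solutions

Let a solution $Q$ take a single value $Q_X$ on each class $X$ of a partition $\mathcal P$. We call it *regular* if $(\mathcal G/\mathcal P,b')$ is regular. Regularity has two uses.

**(R1)** A variation $\dot Q_X=[w_X]^\times Q_X$ changes the equation of a crossing edge by $(w_X-w_Y)\times b'_{ij}$. Near a regular solution, the solutions constant on classes therefore form an analytic manifold with tangent space $\ker\mathcal B(\mathcal G/\mathcal P,b')$. By the implicit function theorem, this manifold persists and varies analytically with $p$.

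**(R2)** Let $\zeta$ have the same bearings as $p$ inside each class, and put $p_i'=Q_X\zeta_i+w_X$ for $i\in X$. This placement realizes $Q$ if, on every crossing edge,
$$P_{b'_{ij}}(p'_j-p'_i)=0,\qquad b_{ij}'^T(p_j'-p_i')>0.\tag{3}$$
The equalities are linear in $w$, with the same matrix $\mathcal B(\mathcal G/\mathcal P,b')$. At a regular solution, such a realization therefore persists under small changes of $(p,Q,\zeta)$ and can be chosen analytically in them.

The following lemma describes the constraint imposed by a class with two crossing edges.

**Lemma 2.** Let $N$ be a rotation with unit axis $u$ and angle $\theta\in(0,\pi]$. Fix $\delta\in\mathbb R^3$, put $x=y+\delta$, and let
$$\alpha(y)=x^T(N-I_3)y .$$
If $\delta\parallel u$, every zero of $\alpha$ has $x\parallel y$. Otherwise:

1. The zeros form a circular cylinder $C$ with rulings parallel to $u$, and $\nabla\alpha\ne0$ on $C$.
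2. A point of $C$ with $\det(x,Ny,u)=0$ has $x\parallel u$ or $y\parallel u$.
3. For every $m\ne0$, $\det(x,Ny,m)\ne0$ on a dense open subset of $C$.
4. If $\theta<\pi$, then $x$ and $y$ are nonzero and orthogonal at some point of $C$.

*Proof.* Identify $u^\perp$ with $\mathbb C$, and denote projections onto it by a subscript $\perp$. Then
$$\alpha=\operatorname{Re}\big[(e^{\mathrm i\theta}-1)\bar x_\perp y_\perp\big].$$
If $\delta_\perp=0$, this is $(\cos\theta-1)|y_\perp|^2$, which proves the first claim. Otherwise it is a quadratic with that leading term and the two distinct zeros $0$ and $-\delta_\perp$. This proves part 1.

Let $c=e^{\mathrm i\theta}\bar x_\perp y_\perp$. Then $\det(x,Ny,u)=\operatorname{Im}c$. If $c$ is real, $\alpha=(1-\cos\theta)c$, so $c=0$ on $C$. This proves part 2.

If part 3 fails, the determinant vanishes on all of $C$ by analyticity. Differentiating along the rulings gives $\det(u,Ny-x,m)=0$ on $C$. The vector $(Ny-x)_\perp$ traces a circle, which spans $u^\perp$. Hence $m\parallel u$, contradicting part 2.

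For part 4, take the point with $u^Ty=0$ and $y_\perp=-e^{-\mathrm i\theta/2}x_\perp$. It lies on $C$ and has $x^Ty<0$. Along its ruling, $x$ and $y$ stay nonzero and $x^Ty\to+\infty$. ∎

Let $\mathcal P(Q)$ be the partition of the agents according to the value of $Q_i$.

**Proposition 1.** Outside a semialgebraic set of placements of measure zero, every solution $Q$ is regular for $\mathcal P(Q)$. In particular, $\mathcal G/\mathcal P(Q)$ is sparse.

*Proof.* Discard the placements at which two distinct edges are parallel. Fix a partition and a nonempty set $F$ of crossing edges, and let $S$ be the set of classes that $F$ meets. Call $p$ *bad* if there are pairwise distinct rotations $(Q_X)_{X\in S}$ satisfying the equations of $F$, such that $(F,b')$ is not regular but every proper subset of $F$ is. The bad set is semialgebraic. There are finitely many choices of partition and $F$, so it suffices to show that this set is null.

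Suppose it is nonempty. Removing one edge gives $2(|F|-1)\le3|S|-3$, so some class $X$ has degree at most two in $F$. Its degree is not one, since $w_X$ would then control that edge freely and $F$ would be regular.

Let the two edges at $X$ be $a_1v_1$ and $a_2v_2$, with $v_1,v_2\in X$ and $a_l$ in a class $A_l$. Put
$$x=p_{v_1}-p_{a_1},\qquad y=p_{v_2}-p_{a_2}.\tag{4}$$
We have $A_1\ne A_2$, since otherwise $Q_X$ and $Q_{A_1}$ would agree on two independent vectors.

Now translate $X$ while keeping all other agents fixed. Then $y$ ranges over $\mathbb R^3$ and $x-y$ is constant. Let $F_0$ be $F$ without the two edges at $X$. Let $M$ be the manifold of regular solutions of $F_0$ with pairwise distinct values on $S\setminus\{X\}$. It does not depend on the translation. On $M\times\{y:x\nparallel y\}$, define
$$\alpha(Q,y)=x^T(Q_{A_1}^TQ_{A_2}-I_3)y .$$
By Lemma 2, the gradient in $y$ is nonzero at every zero. By the parametric transversality theorem, for a.e. $y$, zero is a regular value of $\alpha(\cdot,y)$.

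Suppose that such a $y$ gives a bad placement, with rotations $Q$. Put $x'=Q_{A_1}x=Q_Xx$ and $y'=Q_{A_2}y=Q_Xy$. Then $\alpha(Q,y)=0$, so some $w\in\ker\mathcal B(F_0,b')$ satisfies
$$d\alpha(w)=(w_{A_1}-w_{A_2})^T(x'\times y')\ne0 .$$
It follows that the map
$$(\lambda,w_X)\mapsto\big(P_{x'}(w_X-\lambda w_{A_1}),\,P_{y'}(w_X-\lambda w_{A_2})\big)$$
is injective, and hence onto its four-dimensional target. These variations leave the edges of $F_0$ unaffected, and $F_0$ is regular. So $F$ is regular, a contradiction. Fubini's theorem completes the proof. ∎

### B. Merging Rules

Start with the leaders in one class and each follower in its own class. Consider the following rules.

- **(M1)** Merge the classes that meet a triangle of $\mathcal G$.
- **(M2)** Merge an inclusion-minimal set of classes with positive excess, that is, $k$ classes joined by more than $\frac32(k-1)$ crossing edges.
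- **(M3)** Merge the classes that meet a core of $\mathcal G$.
- **(M4)** Merge the classes that meet a three-edge path whose two ends lie in a bearing rigid subgraph contained in one class.

Let $\mathcal P_s$ result from applying (M1) and (M2) until nothing changes. Let $\mathcal P_f$ result in the same way from all four rules. Both quotients are sparse. By (M3) and (G4), the crossing edges of $\mathcal P_f$ form a graph with no core.

Both partitions can be computed in polynomial time. There are fewer than $|\mathcal V|$ merges. Sets of positive excess and bearing rigid components are found by the $(3,3)$ and $(3,4)$ pebble games on doubled graphs [15], and violating sets can be made minimal by greedy deletion. Once the quotient is sparse, (1) shows that a core meeting several classes has all its agents in different classes. The $(3,4)$ game on the crossing edges then finds such a core.

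**Proposition 2.** For a.e. $p$, every solution is constant on the classes of $\mathcal P_s$, and every realizable solution is constant on the classes of $\mathcal P_f$.

*Proof.* We show that each rule preserves the property that $Q$ is constant on classes.

*(M1).* Suppose that $Q_i\ne Q_j$ in a triangle $ijk$. Then $N=Q_i^TQ_j$ has axis $\delta=p_j-p_i$. The vectors $x=p_k-p_i$ and $y=p_k-p_j$ satisfy $x^T(N-I_3)y=0$. By Lemma 2 the triangle is collinear, which fails for a.e. $p$.

*(M2).* Group the classes of the set by the value of $Q$. If there are several groups, each has excess at most zero by minimality. By (1), their quotient has positive excess. This contradicts Proposition 1.

*(M3).* Group the agents of the core in the same way, and suppose there are several groups. Every group with at least two agents has negative excess. By (1) and Proposition 1, all groups are singletons, and the core is regular with zero excess. Its kernel thus contains only constants. But a realization $p'$ is a nonconstant element of this kernel.

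*(M4).* Normalize $Q=I_3$ on the class of the two ends. Let $b_1,b_2,b_3$ be the bearings along the path, which are independent for a.e. $p$. Then $b_1'=b_1$ and $b_3'=b_3$. The vector $b_2'$ makes the same angles with them as $b_2$, so it is either $b_2$ or the mirror image of $b_2$ in their plane.

On the bearing rigid subgraph, $p'$ is a translated copy of $p$ with a positive scale factor. Hence the displacement between the ends is multiplied by a positive number. Its component along $b_1\times b_3$ comes only from the middle edge, which excludes the mirror image. Thus $b_2'=b_2$, and $Q=I_3$ at both inner agents. ∎

### C. Construction of Ambiguous Networks

We now show that no further rule is valid. We first construct ambiguities on a single block and then extend them to the network.

Let $\mathcal G/\mathcal P$ be sparse, let $T$ be a block, and let $W$ be the union of its classes. All solutions in this subsection are constant on classes. A class of $T$ is *pointed* if one of its agents carries all its edges in $T$.

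Choose a class $X$ of degree two in $T$. Use the notation $a_l,v_l,A_l$ and (4) for its edges, and put $T'=T\setminus\{X\}$. Then $A_1\ne A_2$ and $\chi(T')=-1$.

If the solution $Q=I_3$ is regular on $T'$, its kernel has dimension four. By (R1), the nearby solutions with $Q_{A_1}=I_3$ then form an analytic curve $Q(\tau)$ with $Q(0)=I_3$. With dots denoting derivatives in $\tau$, write
$$\dot Q_Y=[w_Y(\tau)]^\times Q_Y,\qquad N=Q_{A_2},\qquad m=w_{A_2},\qquad d_0=p_{a_2}-p_{a_1}.$$

**Lemma 3.** On a nonempty open set of placements of $W\setminus X$, the solution $Q=I_3$ is regular on $T'$ and:

1. $m(0)\ne0$.
2. If $|T|>3$, the axis of $N(\tau)$ is not constant on any interval.
3. If some class of $T'$ is not pointed, $m(0)\nparallel d_0$.

*Proof.* Put all agents of each class $Y$ at one point $h_Y$. As a graph on the classes, $T'$ has no core, so it is regular for a.e. $h$ by Lemma 1. Its kernel is spanned by $h$ and the constants. We may therefore take $w_Y(0)=h_Y-h_{A_1}$. This gives part 1 at $h$, and shows that the $Q_Y(\tau)$ are pairwise distinct for small $\tau\ne0$.

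Let $|T|>3$. Then $A_1$ and $A_2$ are not adjacent, since otherwise $\{A_1,A_2,X\}$ would be tight. If the axis of $N$ were constant, it would be $h_{A_2}-h_{A_1}$. The family $Q(\tau)$ would then also solve (2) on $T'$ with the edge $A_1A_2$ added. That graph has excess one, contradicting Proposition 1 for a.e. $h$. By analytic dependence, parts 1 and 2 hold for all placements near this one.

For part 3, replace $X$ by a single agent $v$ adjacent to $a_1$ and $a_2$. By (G4), the edges of $T$ then form a graph with no core. By Lemma 1, the kernel on $T$ contains only constants on an open dense set of placements. If $m(0)=\lambda d_0$, setting $w_X=\lambda(p_v-p_{a_1})$ would extend $w(0)$ to a nonconstant element of that kernel. ∎

Translating $X$ varies $y$ and keeps $\delta=x-y=d_0-(p_{v_2}-p_{v_1})$ fixed. Suppose that
$$\alpha:=x^T(N(\tau)-I_3)y=0,\qquad \det\big(x,N(\tau)y,m(\tau)\big)\ne0 .\tag{5}$$
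Then a unique rotation $Q_X$ satisfies $Q_Xx=x$ and $Q_Xy=Ny$, and it extends $Q(\tau)$ to $T$. The extension is regular. Indeed, a kernel vector that vanishes at $A_1$ equals $\lambda w(\tau)$ on $T'$. It satisfies $w_X\parallel x$ and $w_X-\lambda m\parallel Ny$, so it is zero.

**Lemma 4.** Unless $T$ consists of three pointed classes, there are injective placements $p^k$ of $W$ with nonconstant regular solutions $Q^k$ on $T$ such that $Q^k\to I_3$.

*Proof.* Take an injective placement from Lemma 3 and a generic placement of $X$. The axis of $N(\tau)$ is not parallel to $\delta$ for small $\tau\ne0$. If $|T|>3$, this follows from Lemma 3.2 and analyticity. If $|T|=3$, either $v_1\ne v_2$ or Lemma 3.3 applies, and in both cases $m(0)\nparallel\delta$.

By parts 3 and 4 of Lemma 2, we can translate $X$ so that (5) holds, the placement is injective, and the angle between $x$ and $y$ lies in $[\pi/3,2\pi/3]$. The angle bound gives $Q_X\to I_3$ as $\tau\to0$. ∎

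In the full model, the alternative edge lengths must also be positive.

**Lemma 5.** If $\mathcal P=\mathcal P_f$, the sequences in Lemma 4 can be chosen with realizations $p'^k$ such that $p^k$ and $p'^k$ converge to the same injective placement $p^0$. These realizations have the form (R2), with a choice of $\zeta$ that extends continuously to placements near $p^k$.

*Proof.* By (M3), not all classes of $T$ are pointed. If $|T|>3$ and some class of degree two is pointed, choose it as $X$. Otherwise choose an unpointed class of degree two. In the latter case, by (G3), either another class is unpointed or $|T|=3$. Fix an injective placement from Lemma 3. The quotient $\bar\alpha=\alpha/\tau$ is analytic, and
$$\bar\alpha(0,y)=\delta^T\big(m(0)\times y\big).\tag{6}$$

***Construction at an unpointed class***

Put $o=p_{v_2}-p_{v_1}$. We first find an injective placement of $X$, at which the bearing matrix of $\mathcal G[X]$ has maximal rank, and a redrawing $\xi$ of $\mathcal G[X]$ with
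$$\det\big(\delta,\ m(0),\ \xi_{v_2}-\xi_{v_1}\big)\ne0 .\tag{7}$$

If another class is unpointed, then $d_0\nparallel m(0)$. Take $o$ outside their span and $\xi=p$.

Otherwise $v_1a_1a_2v_2$ is a three-edge path and $m(0)\parallel d_0$. By (M4) and (W), a generic placement of $X$ has a redrawing with $\xi_{v_2}-\xi_{v_1}\nparallel o$. Rotate this placement and $\xi$ together so that these two vectors and $m(0)$ are independent. This gives (7).

Choose $y^0\in\operatorname{span}(\delta,m(0))$, not parallel to $\delta$, such that the resulting placement $p^0$ is injective. By (6), the implicit function theorem and Lemma 2.3, there are pairs $(\tau,y)\to(0,y^0)$ with $\tau\ne0$ that satisfy (5).

Take $\zeta=p+\sigma\xi$ on $X$ and $\zeta=p$ elsewhere. The equalities in (3) are linear in the class translations and in $\sigma$. At $(0,y^0)$ this system is onto. Indeed, $T'$ is regular, and by (7) the four unknowns $(w_X,\sigma)$ act injectively on the four equations at $X$. For nearby data, the system therefore has solutions tending to zero. The resulting placements tend to $p^0$, so their edge lengths are eventually positive. Maximality of the rank lets $\xi$ vary continuously with the placement.

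***Construction at a pointed class***

Here $v_1=v_2=v$, $\delta=d_0\nparallel m(0)$ and $|T|>3$. We take $\zeta=p$. By (R2), the curve $Q(\tau)$ has analytic realizations $p'(\tau)$ on $T'$ with $p'(0)=p$. Put
$$d(\tau)=p'_{a_2}(\tau)-p'_{a_1}(\tau),\qquad \Pi_\tau=\operatorname{span}\big(m(\tau),d(\tau)\big),\qquad \psi=\det\big(x,N(\tau)y,d(\tau)\big).$$
The quotient $\bar\psi=\psi/\tau$ is analytic, and
$$\bar\psi(0,y)=(d_0\times y)^T\big(m(0)\times y+\dot d(0)\big).$$

Let $\nu$ be a unit normal of $\Pi_0$. On $\Pi_0$, this function is the product of $\nu^T(d_0\times y)$ and $\nu^T(m(0)\times y+\dot d(0))$. The second factor is a nonconstant affine function, which vanishes on a line parallel to $m(0)$. Choose $y^0$ on that line, with $y^0\nparallel d_0$ and with an injective placement $p^0$.

At $y^0$, the functions $\bar\alpha(0,\cdot)$ and $\bar\psi(0,\cdot)$ vanish and have independent gradients. For small $\tau\ne0$, the common zeros of $\alpha$ and $\psi$ near $y^0$ therefore form an arc $\Gamma_\tau$. On this arc, $Q_X$ exists and $d(\tau)=\lambda_1x-\lambda_2Ny$, with $\lambda_1$ and $\lambda_2$ close to one. Setting $p_v'=p'_{a_1}+\lambda_1x$, and carrying $X$ rigidly with $v$, gives a realization close to $p^0$.

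It remains to find points of these arcs, arbitrarily close to $(0,y^0)$, with $\det(x,Ny,m)\ne0$. Suppose there are none. After shortening the arcs, we have $\operatorname{span}(x,Ny)=\Pi_\tau$ on $\Gamma_\tau$. Thus
$$y+d_0\in\Pi_\tau,\qquad y\in N^T\Pi_\tau .$$
The planes $\Pi_\tau$ and $N^T\Pi_\tau$ differ, because $N$ is a small nontrivial rotation whose axis $u$ is nearly parallel to $m(0)$. So $\Gamma_\tau$ is a straight segment. It lies on the cylinder of Lemma 2, so it is parallel to $u$, and $u\in\Pi_\tau$. Lemma 2.2 now gives $y\parallel u$ or $x\parallel u$. Consequently,
$$u\in\Pi_\tau,\qquad d_0\in\Pi_\tau\cup N^T\Pi_\tau .\tag{8}$$

Repeat the construction after translating each class $Y$ by $s\,w_Y(0)$, for three small values of $s$. This preserves the bearings and the curve $Q(\tau)$. As realizations we may use $p'(\tau)+s\,w(\tau)$. Thus $\Pi_\tau$ is unchanged, while $d_0$ becomes $d_0+s\,m(0)$.

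Suppose that all three attempts fail. By (8), two of these three vectors lie in the same one of the two planes. Hence, for every small $\tau\ne0$, $\Pi_0$ equals $\Pi_\tau$ or $N^T\Pi_\tau$. In either case $\Pi_0$ contains $u$, and it contains $m$ or $N^Tm$.

Let $g=u\tan(\theta/2)$ be the Gibbs vector of $N(\tau)$. Then $g$ and $\dot g$ lie in $\Pi_0$, and the kinematic identities read
$$m=\frac{2(\dot g+g\times\dot g)}{1+\|g\|^2},\qquad N^Tm=\frac{2(\dot g-g\times\dot g)}{1+\|g\|^2}.$$
The vector $g\times\dot g$ is therefore both in $\Pi_0$ and normal to it, so it vanishes. The axis of $N$ is then constant, contradicting Lemma 3.2. ∎

**Proposition 3.** Let $\mathcal P\in\{\mathcal P_s,\mathcal P_f\}$, and let $T$ be a block of $\mathcal G/\mathcal P$. On a nonempty open set of placements of the whole network, some solution is constant on classes but not on $T$. If $\mathcal P=\mathcal P_f$, it can be taken realizable.

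*Proof.* If $\mathcal P=\mathcal P_s$, first contract blocks other than $T$ until none remains. By (G1) and (G2), the quotient stays sparse, and $T$ stays a block with the same edges.

In both models, let $F$ consist of the crossing edges outside $T$, and let $H$ be the quotient with $T$ contracted. Then $H$ is sparse, and so is $F$ with $W$ contracted. By (G4), $F$ has no core. Thus Lemma 1.2 applies to $(F,W)$.

*Stand-alone model.* By (M1), Lemma 4 gives sequences $p^k$ and $Q^k$. Choose $\beta$ such that $(H,\beta)$ is regular and each $p^k$ extends to a placement with directions $\beta$ on $F$. This excludes only countably many null sets.

Regard the rotations on $T$ as parameters in the equations $Q_i\beta_{ij}=Q_j\beta_{ij}$, $ij\in F$. At $Q=I_3$, the derivative in the remaining rotations is onto. Hence $Q^k$ extends for large $k$, and the extensions tend to $I_3$. They are regular, because their matrix is block triangular with surjective diagonal blocks for $T$ and $H$. By (R1), each persists on an open set of placements.

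*Full model.* Take the sequences of Lemma 5. By Lemma 1, extend $p^0$ to a placement at which $H$ is regular. A small perturbation outside $W$ makes it injective. Extend each $p^k$ by the same outside positions, and extend $Q^k$ as above.

Keep $p'^k$ on $W$, and take $\zeta=p$ on the outside classes. Since $H$ is regular, the equalities (3) on $F$ can be solved by translations of these classes that tend to zero. The lengths are positive for large $k$. By (R1) and (R2), the solution and its realization persist on an open set. ∎

### D. Characterization of the Determined Attitudes

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $(\mathcal P,\mathcal A)$ be $(\mathcal P_s,\mathcal A^s)$ or $(\mathcal P_f,\mathcal A^f)$. For any two agents $i$ and $j$:

1. If they lie in the same class, then $\mathcal A_{ij}(p)=\{I_3\}$ for a.e. $p$.
2. If their classes differ but lie in a common tight set of $\mathcal G/\mathcal P$, then $\mathcal A_{ij}(p)$ is finite for a.e. $p$. It has at least two elements on a nonempty open set of placements.
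3. Otherwise, $\mathcal A_{ij}(p)$ contains a nonconstant curve for a.e. $p$.

In particular, neither partition depends on the order in which the rules are applied.

*Proof.* Part 1 is Proposition 2.

For part 2, let $S$ be the smallest tight set containing the two classes, which exists by (G1). Take $p$ outside the exceptional sets of Propositions 1 and 2. Given a solution in the model considered, group the classes of $S$ by the value of $Q$. In (1), the left side is zero and every term on the right is nonpositive. Hence every group is tight, and their quotient is regular with zero excess.

After the normalization $Q_i=I_3$, the restriction of $Q$ to $S$ is therefore isolated among the solutions on $S$ that are constant on these groups. A real algebraic set has finitely many isolated points, and there are finitely many groupings. This proves finiteness.

Next, choose a block $T\subseteq S$ and apply Proposition 3. The exceptional set of Proposition 1 is semialgebraic and null, hence nowhere dense, so we may shrink the open set to avoid it. The groups of the resulting solution are proper tight subsets of $S$. By minimality of $S$, none contains both classes. Thus $Q_i\ne Q_j$.

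For part 3, contract all maximal tight sets, and let $X\ne Y$ be the new classes of $i$ and $j$. By (1), the new quotient has no core. Place the agents of each class at one generic point. By Lemma 1, the quotient is regular there. The vector of these points lies in the kernel and has different values at $X$ and $Y$.

Regularity, together with the existence of such a kernel vector, is a maximal-rank condition. It therefore holds for a.e. $p$. By (R1), there is a curve of solutions through $I_3$ along which $Q_i^TQ_j$ varies. By (R2), these solutions are realizable near $I_3$. ∎

**Corollary 1.**

1. The measurements determine all relative attitudes for a.e. $p$ if and only if $\mathcal P_f=\{\mathcal V\}$.
2. Reciprocity alone does so if and only if every partition into $k\ge2$ classes that splits neither $\mathcal L$ nor a triangle has more than $\frac32(k-1)$ crossing edges. In particular, one leader determines all attitudes on a 3-edge-connected graph for a.e. $p$.
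3. For a.e. $p$, $\mathcal A^s_{ij}(p)$ is finite if and only if $\mathcal A^f_{ij}(p)$ is finite.

*Proof.* Part 1 is immediate.

For part 2, a nontrivial $\mathcal P_s$ violates the stated inequality. Conversely, take a violating partition and apply (M2) to it exhaustively. Its total excess starts at most zero and decreases at each step, so it never becomes a single class. We obtain a nontrivial sparse partition that splits neither $\mathcal L$ nor a triangle. The argument for (M2) in Proposition 2 shows that $\mathcal P_s$ refines it. In a 3-edge-connected graph, $k\ge2$ classes have at least $3k/2$ crossing edges.

Part 3 holds because $\mathcal A^f_{ij}\subseteq\mathcal A^s_{ij}$, and the curve constructed for Theorem 1.3 is realizable in both models. ∎

**Corollary 2.** Let $|\mathcal L|\ge2$. The pose of a follower $i$ is determined for a.e. $p$ if and only if $i$ and the leaders lie in a bearing rigid subgraph contained in one class of $\mathcal P_f$.

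*Proof.* If the condition holds, the attitudes in that subgraph are determined. Its bearings and two leader positions then determine its placement.

Conversely, Theorem 1 puts $i$ in the class $X$ of the leaders. Let $\xi$ be a redrawing of $\mathcal G[X]$. After subtracting a redrawing of the form $\lambda p+c$, it vanishes on $\mathcal L$. By Lemma 1.3 and (R2), for small $\sigma$ the placement $p+\sigma\xi$ of $X$ extends to the whole network with unchanged bearings. Hence $\xi_i=0$.

By (W), $i$ shares a bearing rigid subgraph of $\mathcal G[X]$ with each of two leaders $l_1,l_2$. The union of these subgraphs with the leaders' clique is bearing rigid, since a redrawing must scale the three sides of the triangle $p_ip_{l_1}p_{l_2}$ equally. ∎

## V. EXAMPLES

The table applies Theorem 1 to the attitudes of the followers. Its entries refer to the three cases of the theorem.

| Network | Stand-alone model | Full model |
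|---|---|---|
| Acyclic two-leader networks of [1] | unique | unique |
| Chain of triangles sharing single vertices, one leader | unique | unique |
| Cube graph, one leader | unique | unique |
| $K_{2,3}$, one leader | finite ambiguity | unique |
| Three-edge path between two leaders | finite ambiguity | unique |
| Three leaders, each joined to one hub by its own two-edge path | finite ambiguity | finite ambiguity |
| Four-cycle, one leader | continuum | continuum |

The first row uses only the case $k=2$ of (M2). In the second row, the attitudes are determined although each triangle can be scaled separately.

For an exact instance of the fifth row, let the path visit $0$, $e_1$, $e_1+e_3$ and $e_1+e_2+e_3$. The rotations $\operatorname{diag}(1,-1,-1)$ and $\operatorname{diag}(-1,1,-1)$ at the two followers solve (2). They reverse the middle bearing, so a realization would need a negative length.

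The third row shows that "almost every" cannot be dropped from Theorem 1. On an exact cube with the leader on the bottom face, let $Q=I_3$ on that face, and give the top face any common rotation about the vertical. This solves (2).

## VI. CONCLUSIONS

We have characterized, on every undirected graph, the relative attitudes that exact mutual bearings determine at almost every placement. Reciprocity propagates attitudes through triangles and through minimal sets of $k$ classes joined by more than $\frac32(k-1)$ links. The position constraints add two rules, and they remove only finite ambiguities.

These results describe what can be estimated. By compactness of $SO(3)$, at almost every placement, any observer that respects the leaders' attitudes and drives the reciprocity residuals to zero recovers the relative attitudes within each class of $\mathcal P_s$. No estimator can recover those between different classes of $\mathcal P_f$ at almost every placement. We have not addressed convergence rates, noise or one-way sensing.
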